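# Bounded Rationality without the Wait: Bandit Automata of Almost Minimum Size That Converge in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A boundedly rational agent playing a multi-armed bandit should use little memory, learn quickly, and not keep moving between arms. We ask which of these goals are compatible when the agent is a probabilistic finite automaton (PFA). Coming within $\epsilon$ of the best of $K$ arms takes $\Omega(K/\epsilon)$ states. The known PFAs of about this size need exponential time. The known fast ones remember an aspiration level or a best arm so far, at a cost of about $K/\epsilon^2$ or $K^2/\epsilon$ states. We show that neither has to be remembered: for every $\eta>0$, a PFA with $O((K/\epsilon)^{1+\eta})$ states reaches average regret $\epsilon$ in polynomial time on every Bernoulli bandit. We also show that such savings require frequent switching. A PFA with $S$ states that changes arms $W$ times in expectation must have $S(W+1)=\Omega(K^2/\epsilon^2)$. Among PFAs that rarely switch, satisficing therefore makes optimal use of memory, up to logarithmic factors.

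## 1 INTRODUCTION

One explanation for the heuristics that people use is that they are the best a limited agent can do. Since Neyman (1985) and Rubinstein (1986), a standard way to make this precise has been to model the agent as a finite automaton and count its states. For the explanation to be convincing, we need to know what the best automaton of a given size can achieve.

Liu and Halpern (2020) took up this program for multi-armed bandits (MABs). They showed that no probabilistic finite automaton (PFA) plays optimally. They then asked for nearly optimal PFAs that are economical in states, quick to converge, and plausible as models of people. They proposed two protocols and evaluated them by simulation.

Their *aspiration-level protocol* tests one arm at a time against a target success probability. It stores the arm, the target, and a counter. Their *elimination tournament* tests each arm against the best one so far. It stores two arms and a counter. To resolve differences of size $\epsilon$, the counter and the target each need about $1/\epsilon$ values. With $K$ arms, the two protocols thus use at least on the order of $K/\epsilon^2$ and $K^2/\epsilon$ states.

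An agent with unlimited patience can do better, using runs of identical outcomes in the spirit of Robbins (1956). She picks an arm at random, keeps it forever if it succeeds $\beta$ times in a row, and otherwise starts over. This takes about $K\beta$ states, and $\beta$ of order $(\log K)/\epsilon$ suffices. But if the best arm succeeds with probability $1/2$, she waits for a time exponential in $\beta$.

It is natural to suspect that the extra states are the price of speed. A fast agent seems to need a standard against which to judge the current arm. The standard can be a number or another arm, and storing it multiplies the number of states by $1/\epsilon$ or by $K$. Other fast methods pay this price too. The constant-space algorithm of Liau et al. (2018) stores both arms and estimates, and the streaming algorithm of Assadi and Wang (2020) stores an incumbent. Dughmi et al. (2017) speed up a procedure like the patient agent's by first estimating the best success probability.

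The classical theory of finite-memory learning (Cover and Hellman 1970; Hellman and Cover 1970; Leighton and Rivest 1986) does not say whether the price must be paid, because it concerns the limit of infinite time. Berg, Ordentlich, and Shayevitz (2024) survey how much less is known when time is also bounded.

Our main result, Theorem 3.1, is that the suspicion is wrong. For each $\eta>0$, a PFA that we call the *ladder protocol* has $O((K/\epsilon)^{1+\eta})$ states and converges in time polynomial in $K/\epsilon$. The exponent cannot be lowered below 1, even with unlimited time (Theorem 2.1). For example, when $\epsilon=1/K$, both earlier protocols use at least order $K^3$ states, ours uses $K^{2+\eta}$, and $K^2$ are necessary. To our knowledge, no polynomial improvement on $\min(K/\epsilon^2,K^2/\epsilon)$ was known for PFAs that converge in polynomial time.

The ladder protocol changes arms constantly, a feature that Liu and Halpern considered implausible in the elimination tournament. Our second result, Theorem 4.1, shows that saving states forces switching. If a PFA returns to each arm only a logarithmic number of times on average, then it needs as many states as the aspiration-level protocol, up to logarithmic factors. So a need for polynomial convergence does not justify spending memory on an aspiration level, but a reluctance to switch does.

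## 2 MULTI-ARMED BANDITS

In this section we fix the model, recall some facts about Markov chains, and prove the lower bound against which our protocol is measured.

### 2.1 BANDITS AND PROBABILISTIC FINITE AUTOMATA

We use the model of Liu and Halpern (2020). An MAB is a vector $B=(\mu_1,\ldots,\mu_K)\in[0,1]^K$, with $K\ge2$. Each pull of arm $k$ independently pays 1 with probability $\mu_k$ and 0 otherwise. Let $\mu^*=\max_k\mu_k$.

A PFA $M$ has a finite set of states, an initial state $q_0$, an action function $\gamma$, and a transition function $\delta$. In state $q$, it pulls an arm $k$ drawn from the distribution $\gamma(q)$ and observes the reward $y$. It then moves to a state drawn from $\delta(q,(k,y))$. It has no clock and no other memory. Writing $k_t$ for the arm pulled at step $t$, its average regret is
$$AReg(M,B,n)=\mu^*-\frac1n\sum_{t=1}^n\mathbb E[\mu_{k_t}].$$
This has a limit as $n\to\infty$, since the states form a finite Markov chain.

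**Definition 2.1.** $M$ is *$\epsilon$-optimal* if $\lim_n AReg(M,B,n)\le\epsilon$ for all $B$. It is *$(\epsilon,N)$-optimal* if $AReg(M,B,n)\le\epsilon$ for all $B$ and all $n\ge N$.

### 2.2 FACTS ABOUT MARKOV CHAINS

These facts are used only for lower bounds. View a finite chain as a directed graph, possibly with parallel edges, in which edge $e$ has probability $P_e$. For a nonempty set $R$ of states, an *$R$-forest* consists of one edge out of each state not in $R$, with no cycles or loops. Following these edges from a state leads to its *root* in $R$.

The weight of a forest is the product of its edge probabilities, and $Z_R$ is the total weight of all $R$-forests. A *random $R$-forest* is drawn with probability proportional to its weight. The following are standard (Freidlin and Wentzell 1984, Chapter 6).

**(F1)** The stationary distribution of an irreducible chain satisfies $\pi(v)\propto Z_{\{v\}}$.

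**(F2)** Suppose that $R$ is reachable from every state. Then the first state of $R$ visited from $u$ is distributed as the root of $u$ in a random $R$-forest.

We also use two facts about a connected undirected network on $S$ vertices, with conductances $c_{uv}$ and effective resistances $\mathcal R_{uv}$ (Lyons and Peres 2016).

**(F3)** (Dirichlet's principle.) If $\phi(u)=1$ and $\phi(v)=0$, then $\sum_{\{y,z\}}c_{yz}(\phi(y)-\phi(z))^2\ge1/\mathcal R_{uv}$.

**(F4)** (Foster's theorem.) $\sum_{\{u,v\}}c_{uv}\mathcal R_{uv}=S-1$.

### 2.3 HOW MANY STATES ARE NECESSARY

**Theorem 2.1.** *If $0<\epsilon\le1/320$, then every $\epsilon$-optimal PFA has at least $K/(2560\epsilon)$ states.*

If each state pulls a fixed arm, this is essentially the argument of Hellman and Cover (1970): an arm with far fewer than $1/\epsilon$ states of its own cannot register a change of size $\epsilon$. Here a state may choose its arm at random, so we must also rule out savings from sharing states among arms.

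*Proof.* Let $\Delta=8\epsilon$. For $0\le t\le\Delta$, let $B_{k,t}$ give arm $k$ success probability $1/2+t$ and all other arms $1/2$.

Modify the PFA so that after each step it returns to $q_0$ with probability $\zeta$, and delete unreachable states. Let $S$ states remain. The chain is now irreducible on each $B_{k,t}$. As $\zeta\to0$, its stationary distribution tends to the limiting time average of the original chain. We can therefore fix $\zeta>0$ so that the stationary regret on each $B_{k,\Delta}$ is at most $2\epsilon$. If $f_k(t)$ is the stationary probability of pulling $k$ on $B_{k,t}$, then $f_k(\Delta)\ge3/4$.

Use a separate edge for each choice of state, arm, reward, and next state that has positive probability. For $u\notin R$, let $\mathrm{esc}(u,R)$ be the probability of visiting $R$ before returning to $u$. Let $\chi(v)$ be the probability, from $v$, of visiting $R$ before $u$.

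Let $e$ be an edge from $u$ to $v\ne u$. Deleting $e$ from an $R$-forest that contains it gives an $(R\cup\{u\})$-forest in which the root of $v$ lies in $R$, and this is a bijection. By (F2), the $R$-forests containing $e$ have total weight $P_e\chi(v)Z_{R\cup\{u\}}$. Summing over the edges out of $u$ gives $Z_R=\mathrm{esc}(u,R)Z_{R\cup\{u\}}$. Also, $\mathrm{esc}(u,R)\ge\mathrm{esc}(u,\{v\})\chi(v)$. Thus, for every $R$, a random $R$-forest contains $e$ with probability at most
$$\omega_e=\frac{P_e}{\mathrm{esc}(u,\{v\})}=\frac{P_eZ_{\{u,v\}}}{Z_{\{v\}}}.\tag{1}$$

We next bound $\sum_e\omega_e$, where loops are omitted. Let $P$ be the transition matrix, and put $c_{yz}=(\pi(y)P_{yz}+\pi(z)P_{zy})/2$. Let $\phi(y)$ be the probability, from $y$, of visiting $u$ before $v$. By stationarity, the sum in (F3) equals
$$\sum_y\pi(y)\phi(y)(\phi-P\phi)(y)=\pi(u)\,\mathrm{esc}(u,\{v\}).$$
Hence $\omega_e\le\pi(u)P_e\mathcal R_{uv}$, and (F4) gives $\sum_e\omega_e\le2S$.

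Let $\nu_k(t)$ be the sum of $\omega_e$ on $B_{k,t}$ over the edges that use arm $k$. All the $B_{k,0}$ are the same MAB, and at least $K-1$ arms have $f_k(0)\le1/2$. Fix such an arm with $\nu_k(0)\le2S/(K-1)\le4S/K$.

Edges that use arm $k$ satisfy $|(\ln P_e)'|\le4$, and other edges do not depend on $t$. So $|(\ln Z_R)'|\le4\nu_k$ for every $R$. By (1) and (F1),
$$\nu_k'\le\nu_k(4+8\nu_k),\qquad(\ln f_k)'\le8\nu_k.$$
Putting $\xi=1+2\nu_k$, we get $(1/\xi)'\ge-4$ and $(\ln f_k)'\le4\xi$.

If $\xi(0)\le1/(20\Delta)$, then $\xi\le1/(16\Delta)$ on $[0,\Delta]$. This gives $f_k(\Delta)\le e^{1/4}/2<3/4$, a contradiction. Therefore $1+8S/K>1/(160\epsilon)$, which implies the theorem. ∎

## 3 A FAMILY OF PFAS THAT ARE SMALL AND FAST

This section is devoted to the main result.

**Theorem 3.1.** *For every $\eta>0$ there is a constant $C$ such that, for all $K\ge2$ and $0<\epsilon<1$, some PFA with at most $C(K/\epsilon)^{1+\eta}$ states is $(\epsilon,N)$-optimal for $N=(K/\epsilon)^C$.*

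We first explain the idea informally, and then build the protocol from its parts.

### 3.1 THE IDEA

The patient agent of the introduction chooses arm $k$ with probability proportional to $\mu_k^\beta$. Dughmi et al. (2017) call a procedure of this kind a *Bernoulli race*. We would like to reach a large exponent $\beta$ in stages, multiplying it by a constant $r$ at each stage.

If we can sample arms from a distribution $p$, then we can sample in proportion to $p_k^r$: draw $r$ samples, and accept if they agree. But holding one sample while drawing another costs a factor of $K$ in states.

So we check agreement one bit at a time. Put the arms at the leaves of a binary tree. As in sampling by self-reduction (Jerrum, Valiant, and Vazirani 1986), write $p_k$ as a product of branching probabilities. At each node, sample the branch $r$ times, and descend only if the results agree. The subroutine used at a node needs only the arms below that node. So the arm currently being pulled identifies the nodes of all pending calls, apart from their depths, and the factor $K$ is paid just once.

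Time is still a problem. If many arms are nearly tied, then the chance of agreement can be as small as $K^{1-r}$, and these losses multiply across stages. We therefore *merge* only a constant number of groups of arms at a time. After each merge, we *sharpen* the weight of the new group, so that up to a fixed factor it is the weight of the group's best arm, however many arms are tied.

### 3.2 COINS AND GATES

Fix an integer $s\ge4$, to be chosen later as a function of $\eta$. The following constants depend only on $s$:
$$r=2^s,\qquad g=s^2,\qquad w=2^g,\qquad H=w^{3r},\qquad\Gamma=(2H)^{2w},$$
$$a=16r(g+1),\qquad b=400g^2a.$$
Multiplying the exponent by $r$ will cost a factor $a$ in states. Merging $w$ groups will cost a factor $bw$.

A *coin* is an automaton with a distribution over starting states and two exits, 0 and 1. Each state pulls a fixed arm. It then moves to a state or an exit, with probabilities that depend on the reward. We require that an exit be reached almost surely on every MAB. To *toss* a coin is to run it until it exits.

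The *odds* of a coin are $\Pr(1)/\Pr(0)$, a function of the MAB. We use the same symbol $u$ for a coin and its odds, and write $|u|$ for its number of states, or *size*. Exchanging the exits gives a coin $1/u$.

Two kinds of coin use one state and one pull. A coin with any constant positive odds simply ignores its reward. The coin $x_k$ pulls arm $k$, and shows 1 with probability $2/3$ after a success and $1/3$ after a failure. Thus
$$x_k=\frac{1+\mu_k}{2-\mu_k}\in[1/2,2].$$
The derivative of $\ln x_k$ with respect to $\mu_k$ is at least 1, so
$$\mu_i-\mu_k\le\ln(x_i/x_k)\quad\text{whenever }\mu_i\ge\mu_k.\tag{2}$$

We combine coins by the rejection method of von Neumann (1951); see Mossel and Peres (2005) for its use in finite automata. A *gate* is a finite acyclic flowchart whose boxes toss previously built coins. It may make random choices with fixed probabilities before and after each box. Each pass through it makes at least one toss and ends with "output 0", "output 1", or "retry".

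Giving each box its own copy of the coin that it tosses turns the gate into a coin. The size of this coin is the sum of the sizes of the copies, because the random choices can be absorbed into the transitions and the starting distribution. If a pass outputs 1 with probability $p_1$ and 0 with probability $p_0$, then the new coin has odds $p_1/p_0$.

Call a gate with at most $n$ tosses per pass *efficient* if $n/(p_0+p_1)\le\Gamma$ on every MAB. We use only efficient gates. The one-pull coins have *depth* 0, and the depth of a gate is one more than the largest depth of a coin that it tosses. Passes are independent and identically distributed. So, by Wald's identity and induction,
$$\text{a coin of depth }d\text{ makes at most }\Gamma^d\text{ pulls in expectation.}\tag{3}$$

Call a coin *balanced* if its odds lie in $[1/H,H]$ on every MAB. Each of its outcomes then has probability at least $1/(2H)$.

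**Lemma 3.2.** *If $u$ is any coin and $v,v'$ are balanced, then one efficient gate gives a coin with odds $u^rvv'$ and size $2(r|u|+|v|+|v'|)$.*

*Proof.* Choose a bit $y$ uniformly. Toss $u$ a total of $r$ times, then $v$, then $v'$. Retry as soon as a result differs from $y$, and output $y$ if none does. The odds and size are as claimed. Taking $y$ to be the likelier outcome of $u$ shows that $p_0+p_1\ge2^{-r-1}(2H)^{-2}$. Since $(r+2)2^{r+1}\le H$, the gate is efficient. ∎

We also need $r$th roots, but only to within a constant factor. The geometric spacing below is familiar from rational approximation (Newman 1964).

**Lemma 3.3.** *If $u$ is balanced, then two layers of efficient gates give a coin $\psi$ of size $(6g+1)|u|$ with $\frac14u^{1/r}\le\psi\le4u^{1/r}$. In particular, $\psi$ is balanced.*

*Proof.* For each integer $i$ with $|i|\le3g$, build a coin $u_i$ as follows. Toss $u$. Output a result of 1 with probability $\min(1,2^{-ri})$, output a result of 0 with probability $\min(1,2^{ri})$, and otherwise retry. Then $u_i=2^{-ri}u$.

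Let $\Lambda=\sum_i2^i$. The second gate chooses $i$ with probability $2^i/\Lambda$ and tosses $u_i$. With probability $1/(1+\Lambda)$, it ignores the result and outputs 0. Otherwise it outputs 1 if the result was 1, and retries if not.

Each of these gates makes one toss per pass and has $p_0+p_1\ge1/H$, so each is efficient. The final odds are
$$\psi=\sum_{i=-3g}^{3g}2^i\,\frac{u}{u+2^{ri}}.$$

Write $u=2^{rz}$, where $|z|\le3g$. The term $i=\lfloor z\rfloor$ is at least $2^z/4$. The terms with $i\le z$ sum to at most $2\cdot2^z$. Those with $i>z$ sum to at most $2^z\sum_{i>z}2^{-(r-1)(i-z)}\le2\cdot2^z$. ∎

### 3.3 LADDERS

For a nonempty group $G$ of arms, let $X_G=\max_{k\in G}x_k$. A ladder represents large powers of $X_G$ by the corrections needed to get from one power to the next.

**Definition 3.1.** Let $\sigma\ge1$ and $\tau\ge0$. A *$(\sigma,\tau)$-ladder* for $G$ consists of positive functions $V_0=1,V_1,V_2,\ldots$ of the MAB and coins $c_1,c_2,\ldots$, called *rungs*, such that:

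- **(L1)** $1/w\le V_j/X_G^{r^j}\le w$ for all $j\ge0$ and all MABs;
- **(L2)** $c_j$ has odds exactly $V_j/V_{j-1}^r$;
- **(L3)** $c_j$ has size at most $\sigma a^j$ and depth at most $2j+\tau$.

The PFA never stores or estimates the numbers $V_j$. It only tosses rungs, and it uses only finitely many of them.

A single arm $k$ has a $(1,0)$-ladder. Take $V_j=x_k^{r^j}$ for $j\ge1$. Then $c_1=x_k^r$, which Lemma 3.2 provides with size $2(r+2)\le a$ and depth 1. All later rungs have constant odds 1.

### 3.4 MERGING AND SHARPENING

Suppose that each of $w$ groups $G$ has a $(\sigma,\tau)$-ladder, with functions $V_j(G)$ and rungs $c_j(G)$. Put the groups at the leaves of a complete binary tree of height $g$. For a node $A$, let
$$U_j(A)=\sum_{G\text{ below }A}V_j(G),\qquad X_A=\max_{G\text{ below }A}X_G,$$
where a leaf counts as below itself. By (L1),
$$1/w\le U_j(A)/X_A^{r^j}\le w^2.\tag{4}$$
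Write $A_0$ and $A_1$ for the children of an internal node $A$.

**Lemma 3.4 (merging).** *There are coins*
$$c_j(A)=\frac{U_j(A)}{U_{j-1}(A)^r}\quad(j\ge1),\qquad\rho_j(A)=\frac{U_j(A_1)}{U_j(A_0)}\quad(j\ge0,\ A\text{ internal}).$$
*If $A$ has height $h$, then each has size at most $27g\,2^h\sigma a^j$ and depth at most $2j+\tau+2$. Each $c_j(A)$ is balanced.*

*Proof.* By (4), the required odds $c_j(A)$ lie in $[w^{-1-2r},w^{2+r}]\subseteq[1/H,H]$. At a leaf, $c_j(A)$ is the given rung. The coins $\rho_0(A)$ have constant odds 1. We build the remaining coins by induction on $j$.

*Building $c_j(A)$.* Let $A$ be internal. A pass follows one of two branches, each with probability $1/2$.

Branch 0 tosses $c_j(G)$ once for every leaf $G$ below $A$. It outputs 0 if they all show 0, and retries as soon as one does not.

Branch 1 walks down from $A$. At an internal node $E$, it does the following.

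1. Toss $\rho_{j-1}(E)$ a total of $r$ times, retrying as soon as two results differ. Let $y$ be the common result.
2. Toss $c_j(G)$ once for every leaf $G$ below the other child $E_{1-y}$, retrying as soon as one shows 1.
3. Move to $E_y$.

On reaching a leaf $G$, it tosses $c_j(G)$. It outputs 1 if the result is 1, and retries otherwise. Every retry restarts the whole gate.

Let $\Pi=\prod_{G\text{ below }A}(1+c_j(G))^{-1}$. Then $p_0=\Pi/2$.

Now consider a pass that outputs 1 at leaf $G$. Step 1 selects $E_y$ with probability $(U_{j-1}(E_y)/U_{j-1}(E))^r$, and these factors telescope along the path. The rung of every leaf below $A$ is tossed exactly once, and only that of $G$ shows 1. These results have probability $\Pi\,c_j(G)$. By (L2),
$$p_1=\frac\Pi2\sum_{G\text{ below }A}\left(\frac{V_{j-1}(G)}{U_{j-1}(A)}\right)^rc_j(G)=\frac\Pi2\cdot\frac{U_j(A)}{U_{j-1}(A)^r}.$$
So the odds are correct. A pass makes at most $rg+w\le H$ tosses, and $p_0\ge(2H)^{-w}/2$. So the gate is efficient.

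*Building $\rho_j(A)$.* Apply Lemma 3.2 to the identity
$$\rho_j(A)=\rho_{j-1}(A)^r\cdot c_j(A_1)\cdot\frac1{c_j(A_0)}.$$

*Depth.* By induction, $c_j(A)$ has depth at most $2j+\tau+1$, and $\rho_j(A)$ has depth at most $2j+\tau+2$.

*Size.* Let $\lambda=1+1/g$ and $Y=(g+2)\sigma$. We claim that, at height $h$,
$$|c_j(A)|\le2Y(2\lambda)^ha^j,\qquad|\rho_j(A)|\le8Y(2\lambda)^ha^j.\tag{5}$$
This holds at the leaves and for $\rho_0$.

The gate for $c_j(A)$ has at most $2r$ boxes for each $\rho_{j-1}(E)$. It has at most $g+2$ boxes for each $c_j(G)$: one in branch 0, one at the leaf $G$, and one in step 2 for each proper ancestor of $G$ up to $A$. There are $2^{h-i}$ nodes of height $i$ in the subtree of $A$, and $\sum_{i=1}^h\lambda^i\le(g+1)\lambda^h$. Therefore
$$\begin{aligned}|c_j(A)|&\le2r\sum_{i=1}^h2^{h-i}\cdot8Y(2\lambda)^ia^{j-1}+Y2^ha^j\\&\le\left(\frac{16r(g+1)}a+1\right)Y(2\lambda)^ha^j=2Y(2\lambda)^ha^j.\end{aligned}$$
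By Lemma 3.2,
$$|\rho_j(A)|\le16rY(2\lambda)^ha^{j-1}+8Y(2\lambda)^{h-1}a^j\le8Y(2\lambda)^ha^j.$$
This proves (5). The stated size follows, since $\lambda^h\le\lambda^g<3$ and $24(g+2)\le27g$. ∎

Merging weakens the upper bound in (L1) from $w$ to $w^2$. If these losses accumulated, the rungs would stop being balanced. We repair the loss by looking one rung higher: $U_{j+1}^{1/r}$ approximates the same power as $U_j$ does, with a much better guarantee.

**Lemma 3.5 (sharpening).** *If each of $w$ groups has a $(\sigma,\tau)$-ladder, then their union has a $(bw\sigma,\tau+7)$-ladder.*

*Proof.* Apply Lemma 3.4, and write $U_j$, $c_j$, and $X$ for the quantities at the root. Let $\psi_0$ be the constant coin $1/w$. For $j\ge1$, let $\psi_j$ be the result of applying Lemma 3.3 to $c_{j+1}$. Define
$$V_j=U_j\psi_j.$$

Since $U_0=w$, we have $V_0=1$. This satisfies (L1), because $X\in[1/2,2]$. For $j\ge1$, the function $V_j$ is within a factor of 4 of $U_jc_{j+1}^{1/r}=U_{j+1}^{1/r}$. By (4),
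$$\tfrac14w^{-1/r}\le V_j/X^{r^j}\le4w^{2/r}.$$
This implies (L1), since $r\ge16$ and $w\ge2^{16}$.

Although $\psi_j$ is only an approximate root, the identity
$$\frac{V_j}{V_{j-1}^r}=\left(\frac1{\psi_{j-1}}\right)^rc_j\,\psi_j$$
is exact. Both $c_j$ and $\psi_j$ are balanced, so Lemma 3.2 gives a rung satisfying (L2).

For (L3), $c_{j+1}$ has depth at most $2j+\tau+4$, so the new rung has depth at most $2j+\tau+7$. Put $Y'=27gw\sigma$. Then $|c_j|\le Y'a^j$ for $j\ge1$, and $|\psi_j|\le(6g+1)Y'a^{j+1}$ for $j\ge0$. Using $r\le a/16$ and $g\ge16$, the size of the new rung is at most
$$2Y'a^j\bigl(1+(6g+1)(r+a)\bigr)\le14ga\,Y'a^j\le bw\sigma a^j.$$
∎

### 3.5 THE LADDER PROTOCOL

Let $D=\lceil\log_wK\rceil$. Pad the list of arms to length $w^D$ with copies of arm 1. A *block of level $d$* is one of the $w^{D-d}$ consecutive groups of $w^d$ arms into which this list divides. By Lemma 3.5 and induction, each block of level $d$ has a $((bw)^d,7d)$-ladder.

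Let $\ell$ be the least integer such that
$$\beta=r^\ell\ge\frac{6D\ln w}{\epsilon}.$$

The protocol starts at the block of level $D$. At a block of level $d\ge1$, it walks down the tree of Lemma 3.4 whose leaves are the $w$ subblocks of level $d-1$. At each internal node $E$, it tosses $\rho_\ell(E)$ once and moves to the child indicated. It then continues in the subblock that it has reached. Once it reaches a single arm, it plays that arm forever.

This is a PFA. It has one copy of each coin $\rho_\ell(E)$, one absorbing state for each arm, and an initial state that makes one pull and enters the first coin.

*Proof of Theorem 3.1.* As $s\to\infty$, we have $\log a/\log r\to1$ and $\log b/\log w\to0$. Fix $s$ such that $a\le r^{1+\eta/2}$ and $b\le w^{\eta/2}$.

*Accuracy.* From a block $A$, the protocol moves to subblock $G$ with probability $V_\ell(G)/\sum_{G'}V_\ell(G')$. Comparing with a subblock that contains a best arm of $A$, (L1) bounds this probability by $w^2(X_G/X_A)^\beta$. Hence the chosen subblock satisfies $\mathbb E[(X_A/X_G)^\beta]\le w^3$. By Jensen's inequality,
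$$\mathbb E\ln(X_A/X_G)\le\frac{3\ln w}\beta.$$
Summing over the $D$ levels and using (2), the final arm $\hat k$ satisfies $\mathbb E[\mu^*-\mu_{\hat k}]\le\epsilon/2$.

*States.* By Lemma 3.4, the coins tossed in the tree of one block of level $d$ have total size at most
$$\sum_{h=1}^g2^{g-h}\cdot27g\,2^h(bw)^{d-1}a^\ell=27g^2w^db^{d-1}a^\ell.$$
Summing over all blocks gives at most
$$54g^2w^Db^{D-1}a^\ell\le(bw)^Da^\ell\le(w^D\beta)^{1+\eta/2}.$$
There are $K+1$ further states. Since $w^D\le wK$ and $\beta\le6r\ln(wK)/\epsilon$, the total is $O((K/\epsilon)^{1+\eta})$, with a constant that depends only on $\eta$.

*Time.* The protocol makes $gD$ tosses, each of a coin of depth at most $2\ell+7D$. By (3), the expected number of pulls before it settles on an arm is at most
$$T=1+gD\,\Gamma^{2\ell+7D}.$$
Since $\Gamma$ is a constant and $\ell+D=O(\log(K/\epsilon))$, this is polynomial in $K/\epsilon$. Each of these pulls contributes regret at most 1. Therefore
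$$AReg(M,B,n)\le T/n+\epsilon/2,$$
which is at most $\epsilon$ for all $n\ge2T/\epsilon$. ∎

## 4 COMPARING PROTOCOLS

The ladder protocol saves states, but it changes arms very often. We now show that this is the price of the saving, and that the aspiration-level protocol is nearly optimal for an agent who will not pay it.

### 4.1 STATES VERSUS SWITCHES

A *switch* is a step at which the arm pulled differs from the previous one.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1/24$, and let $M$ be an $\epsilon$-optimal PFA with $S$ states. Suppose that, on every MAB, the expected total number of switches is at most $W$. Then*
$$S(W+1)\ge cK^2/\epsilon^2.$$

Intuitively, all that a PFA learns during a stay at an arm is the state in which it leaves. For a typical success probability, that state carries little information unless the arm has many states devoted to it. Averaging over success probabilities to exploit this is in the spirit of Leighton and Rivest's (1986) lower bound for estimation.

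*Proof.* We consider only MABs in $(0,1)^K$, so the set of possible transitions is fixed. View a run as a Markov chain on pairs $(q,k)$, where $q$ is the state and $k$ is the arm chosen. Call the pair *loyal* if $\gamma(q)(k)>1/2$. If $S_k$ loyal pairs have arm $k$, then $\sum_kS_k\le S$.

*Segments.* Divide the run into *segments*. Each is either a maximal stretch of loyal pairs with the same arm or a single disloyal pair.

At any step after the first, given the past and the current state, a disloyal pair is at most twice as likely as a switch. Indeed, if the previous arm now has probability above $1/2$, then the two events coincide. Otherwise a switch has probability at least $1/2$. So the expected number of visits to disloyal pairs is at most $1+2W$.

A loyal segment begins at the first step, at a switch, or just after a disloyal pair. The expected number of segments is thus at most $3+5W$.

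Call a loyal pair a *trap* if every pair reachable from it is loyal and has the same arm. Let $Q_k$ be the set of loyal pairs with arm $k$ that are not traps. Each stay in $Q_k$ ends almost surely, and there are finitely many segments. So the run almost surely reaches a trap.

If $p_k$ is the probability that this trap has arm $k$, then the limiting regret is $\sum_kp_k(\mu^*-\mu_k)$. By $\epsilon$-optimality, every arm must have a trap, so $S\ge K$.

*Information per segment.* Record the first pair of each segment until a trap is reached, and then record the trap. The record is a Markov chain. Its transitions from pairs with arm $k$ depend on the MAB only through $z=\ln(\mu_k/(1-\mu_k))$.

By (F2), a transition of the record from $Q_k$ is distributed as a function of a random forest rooted at the complement of $Q_k$. As before, successes and failures are separate edges. Every such forest $F$ has $|Q_k|$ edges. So its probability is proportional to $\kappa_Fe^{zy(F)}$, where $\kappa_F$ does not depend on $z$ and $y(F)\in[0,S_k]$ counts the success edges.

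The mean $m_k(z)$ of $y(F)$ is nondecreasing in $z$. The two Kullback–Leibler divergences between the forest distributions at $z$ and at $z+\Delta$ sum to $\Delta(m_k(z+\Delta)-m_k(z))$. The same formula applies to a single reward, whose mean is $\mu(z)=e^z/(1+e^z)$; this covers the disloyal pairs.

By data processing, every transition of the record from a pair with arm $k$ thus has divergence at most
$$I_k(z)=\Delta\bigl[(m_k+\mu)(z+\Delta)-(m_k+\mu)(z)\bigr].$$

Take $\Delta=24\epsilon$ and $J=\lfloor1/\Delta\rfloor\ge1/(2\Delta)$. The sum of $I_k(z)$ over all $k$ and all $z\in\{0,\Delta,\ldots,(J-1)\Delta\}$ telescopes to at most $\Delta(S+K)\le2\Delta S$. Fix $z$ in this grid such that $\sum_kI_k(z)\le4\Delta^2S$.

*A hard pair of MABs.* Give every arm success probability $\mu(z)$. Let $n_k$ be the expected number of transitions of the record from pairs with arm $k$, so that $\sum_kn_k\le3+5W$. At least $K-1$ arms have $p_k\le1/2$. By the Cauchy–Schwarz inequality applied to $\sum_k\sqrt{n_kI_k(z)}$, one of them satisfies
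$$n_kI_k(z)\le\frac{4\Delta^2S(3+5W)}{(K-1)^2}.$$

Raise the success probability of this arm to $\mu(z+\Delta)$. Since $\mu'\ge1/6$ on $[0,1]$, the arm is now best by at least $4\epsilon$. So $p_k$ becomes at least $3/4$.

By Pinsker's inequality, the divergence of the original distribution of records relative to the new one is at least $2(1/4)^2=1/8$. By the chain rule, it is at most $n_kI_k(z)$. Hence $S(3+5W)\ge(K-1)^2/(32\Delta^2)$. ∎

In particular, every $\epsilon$-optimal PFA with $O((K/\epsilon)^{1+\eta})$ states has $W+1=\Omega((K/\epsilon)^{1-\eta})$.

### 4.2 THE ASPIRATION-LEVEL PROTOCOL

For completeness, we check that the protocol of Liu and Halpern meets this bound up to logarithmic factors when it adjusts its aspiration level by bisection.

**Proposition 4.2.** *For $0<\epsilon\le1/24$, there is a PFA with $O(K\epsilon^{-2}\log(K/\epsilon))$ states that makes $O(K\log(1/\epsilon))$ switches and is $(\epsilon,N)$-optimal for some $N$ polynomial in $K/\epsilon$.*

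*Proof.* Let $\alpha=2^{-n}$ be the largest power of 2 that is at most $\epsilon/10$. Let $L=\lceil\ln(2K(n+1)/\epsilon)/(4\alpha)\rceil$.

To test an arm against a level $\theta\in(0,1)$, start a counter at 0. Raise it with probability $1-\theta$ after a success, and lower it with probability $\theta$ after a failure. The arm passes at $L$ and fails at $-L$. By the gambler's ruin formula, if $|\mu_k-\theta|\ge\alpha$, then the verdict is wrong with probability at most $e^{-4\alpha L}$. Call this event an *error*.

A *sweep* tests the arms in order until one passes. Starting with the interval $[0,1]$, sweep at the midpoint. Keep the upper half if some arm passes, and the lower half otherwise. After $n$ sweeps, we have an interval $[t,t+\alpha]$. Make a last sweep at $t-2\alpha$, and settle on the first arm that passes. If $t-2\alpha\le0$ or no arm passes, settle on arm 1.

If there is no error, then $t-\alpha\le\mu^*\le t+2\alpha$. The chosen arm is then within $5\alpha\le\epsilon/2$ of the best. There are at most $K(n+1)$ tests, so the probability of an error is at most $\epsilon/2$. The expected gap of the chosen arm is therefore at most $\epsilon$.

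The PFA has $O(KL/\alpha)$ states and makes at most $K(n+1)$ switches. At each pull, the counter moves with probability at least $\alpha$, so a test takes at most $L^2/\alpha$ pulls in expectation. Running the construction with $\epsilon/2$ in place of $\epsilon$ gives the claim. ∎

By Theorem 4.1, every $\epsilon$-optimal PFA with $O(K\log(1/\epsilon))$ expected switches needs $\Omega(K/(\epsilon^2\log(1/\epsilon)))$ states, however long it takes to converge.

## 5 DISCUSSION

We have shown that requiring polynomial convergence costs an arbitrarily small amount in the exponent of the number of states. In bits, $(1+\eta)\log_2(K/\epsilon)+O(1)$ suffice. Even an agent with unlimited time needs $\log_2(K/\epsilon)-O(1)$, which is enough for the name of one arm and one counter.

The ladder protocol is not practical, and we do not offer it as a model of people. The degree of its polynomial is $2^{O(s^2)}$, where $s=O(\eta^{-1}\log\eta^{-1})$ for small $\eta$, so its cumulative regret bound is far from optimal. Its advantage in states appears when both $K$ and $1/\epsilon$ exceed $(K/\epsilon)^\eta$. We do not know whether the factor $(K/\epsilon)^\eta$ can be replaced by a polylogarithmic one while keeping polynomial time. We also do not claim that Theorem 4.1 is tight when switches are frequent.

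For the study of bounded rationality, the two results help to identify which limitation accounts for satisficing. An agent who is short of memory and needs only polynomial convergence can do substantially better than to keep an aspiration level. If she must also avoid moving between arms, then an aspiration level is, up to logarithmic factors, the best use of her memory.
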